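# Guaranteeing Revenue in First-Price Diffusion Auctions Is PSPACE-Complete, Even With Four Sellers and a Star of Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a diffusion auction, sellers pay buyers to bring their friends into the sale, and they can outbid each other for these referrals. Galimullin, Mittelmann and Perrussel introduced a strategic logic for such auctions and proved that its model checking problem is PSPACE-complete. Their reduction stores the hard instance in the formula, which leaves room for efficient verification of simple goals on simple networks. We examine the goal "the first seller can guarantee utility $r$ after $k$ rounds, whatever her rivals do" in their first-price auction, with $k$ in unary and money in binary.

For every fixed number $n\geqslant 4$ of sellers, we prove a dichotomy over the hereditary classes of networks among the buyers. The problem is in P if the class has boundedly many edges, and PSPACE-complete otherwise. In particular, it is hard on a star with a single valuable buyer. We then consider three parameters: the number of sellers, the size of the largest connected group of buyers, and the number of distinct incentives and valuations. Bounding all three gives a polynomial algorithm, while any two can be bounded by small constants without losing PSPACE-completeness.

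## Introduction

A seller in a diffusion auction enlarges her market by rewarding bidders who pass the news of the sale to their friends (Li et al. 2017; Zhao et al. 2018). When several sellers use the same social network, they also compete for referrals, because a buyer approached by two sellers works for the one who pays more.

Galimullin, Mittelmann and Perrussel (2026), henceforth GMP, made this competition a subject of formal verification. Their logic $\mathcal{L}^n$ describes the effects of given offers by $n$ sellers, and its model checking problem is in P. Its extension $\mathcal{SL}^n$ quantifies over offers in the manner of Coalition Logic (Pauly 2002), and its model checking problem is PSPACE-complete.

The hardness proof for $\mathcal{SL}^n$ has one seller, zero incentives and an arbitrary auction rule. It copies a quantified Boolean formula (QBF) into the specification, so money and competition play no part in it. One may therefore hope for a better algorithm when the specification is an ordinary economic goal, especially if the network is a tree or has small components. We show that with four sellers this hope fails for a plain revenue goal, on every hereditary class of networks with unboundedly many edges.

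**Contribution.** We study the formulas
$$\rho_{k,r}\;:=\;\underbrace{\langle\![\sigma_1]\!\rangle\cdots\langle\![\sigma_1]\!\rangle}_{k}\,(ut_{\sigma_1}\geqslant r)$$
in the first-price auction of GMP. They say that the first seller can secure utility $r$ after $k$ rounds against arbitrary rivals. They have no Boolean connectives, no network modalities and no names of buyers. The table gives the complexity of checking them. Numbers are in binary, and an *amount* is a value that occurs as an incentive or a valuation. The network restrictions apply to friendships between buyers.

| Sellers | Network among the buyers | Amounts | Complexity |
|---|---|---|---|
| one | arbitrary | arbitrary | P (Proposition 1) |
| fixed | boundedly many edges | arbitrary | P (Theorem 2) |
| fixed, at least four | any hereditary class with unboundedly many edges | arbitrary | PSPACE-complete (Theorem 2) |
| two | arbitrary | at most four | PSPACE-complete (Theorem 3) |
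| unbounded | any hereditary class with unboundedly many edges | at most five | PSPACE-complete (Theorem 4) |
| fixed | bounded components | boundedly many | P (Theorem 5) |

The main result is the third row. A reduction must make the players take their decisions in a prescribed order, but here neither the formula nor the network can enforce one. The seller may make any offer at any time, and repeat it as often as she likes. We obtain the order from the budget of a rival who acts as a clock. He can afford to counter an offer only after the round for which that offer was intended.

## Diffusion Auctions With Competing Sellers

We recall the part of the framework of GMP that we use.

**Definition 1.** A *market* $M$ has sellers $s_1,\dots,s_n$, named $\sigma_1,\dots,\sigma_n$, and a finite set $B$ of $m$ buyers. A symmetric irreflexive friendship relation links buyers to buyers and to sellers, and $F(a)$ is the set of buyers who are friends of agent $a$. Each agent $a$ has a budget $Bdg(a)$. Each buyer $b$ has a valuation $V(b)\leqslant Bdg(b)$ and, for each seller $s$, an incentive $I(b,s)$. These numbers are non-negative rationals, written in binary.

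We call $F(s)$ the *audience* of seller $s$, and $s_2,\dots,s_n$ the *rivals*. The *buyer network* is the friendship graph on $B$. Buyers' budgets never matter below, and in our constructions they equal the valuations.

**Definition 2.** A *move* of seller $s$ is either a skip or an *offer* to a buyer $b\in F(s)$ with $I(b,s)\leqslant Bdg(s)$. In a *round*, every seller makes a move. Each buyer who receives offers accepts the one with the highest incentive, with ties going to the seller of least index. If $b$ accepts the offer of $s$, then $s$ pays $I(b,s)$ to $b$, and $F(b)$ is added to $F(s)$. A rejected offer has no effect.

The buyer network never changes. Note also that a buyer compares only the offers she receives. The displayed maximum in Definition 4 of GMP ranges over all sellers, but the text after that definition restricts it to those who approach the buyer, and their Example 3 requires this reading.

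We use their *single item, multiple units, first price* auction throughout. In it, the first seller sells to the highest bidder in her audience, so her utility is
$$U(s_1)=Bdg(s_1)+\max\bigl(\{0\}\cup\{V(b)\mid b\in F(s_1)\}\bigr).$$

**Definition 3.** We have $M\models ut_{\sigma_1}\geqslant r$ iff $U(s_1)\geqslant r$. We have $M\models\langle\![\sigma_1]\!\rangle\varphi$ iff $s_1$ has a move such that, for all moves of the rivals, the resulting market satisfies $\varphi$. The *revenue guarantee problem* asks, given $M$, a rational $r$ and a number $k$ in unary, whether $M\models\rho_{k,r}$.

These are the clauses of $\mathcal{SL}^n$, without the current agent, on whom $\rho_{k,r}$ does not depend. Hence our lower bounds apply to every fragment of $\mathcal{SL}^n$ that contains the formulas $\rho_{k,r}$. The problem is in PSPACE, even when $n$ is part of the input, by a depth-first search of the $k$ rounds.

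**Example 1.** Let the buyer network be a star whose centre has valuation 10 and whose leaves $b_1,b_2,b_3$ have valuation 0. There are three sellers, and the audience of each is the set of leaves. Seller $s_1$ has budget 1, and all her incentives are 1. The two rivals have budget 12 each. Their incentives are $(2,13)$ at $b_1$, $(13,2)$ at $b_2$ and $(4,4)$ at $b_3$.

If $s_1$ keeps approaching the same leaf, she can be outbid six times. Nevertheless, $\rho_{6,10}$ holds. She first approaches $b_3$, and the rival who outbids her is left with 8. She then turns to the leaf that only this rival can afford, where he can outbid her only four more times.

If she cannot be outbid, the problem is easy.

**Proposition 1.** *The revenue guarantee problem is in P for markets with $I(b,s_1)\geqslant I(b,s)$ for all buyers $b$ and sellers $s$. In particular, it is in P for one seller.*

*Proof.* Every offer of $s_1$ is accepted, so the rivals are irrelevant. To reach a new buyer $b$, she must pay the buyers on a path that starts in $F(s_1)$ and ends at a friend of $b$. The Bellman–Ford algorithm finds the least cost $c_b$ of such a path with at most $k$ buyers, where $c_b=0$ for $b\in F(s_1)$. Her best utility is the maximum of $Bdg(s_1)$ and the values $Bdg(s_1)-c_b+V(b)$ with $c_b\leqslant Bdg(s_1)$. ∎

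## Revenue Guarantees on Restricted Networks

Example 1 suggests a game with no network at all. We first show that this game can be played on any buyer network with enough non-isolated buyers, and then that it is hard.

**Definition 4.** An *outbidding game* with $d$ rivals consists of budgets $C_1,\dots,C_d\in\mathbb N$, a finite non-empty set $X\subseteq(\mathbb N_{>0}\cup\{\infty\})^d$ of *price vectors*, and a number $k$ in unary. In each of $k$ rounds, Challenger names some $x\in X$, with repetitions allowed. The rivals then choose an index $j$, and rival $j$ pays $x_j$ out of his remaining budget. Challenger wins if in some round no rival can pay. Otherwise the rivals win.

**Lemma 1.** *Given an outbidding game with $d$ rivals, a graph $G$ with at least $2|X|$ non-isolated vertices, and a rational $r\geqslant2$, one can construct in polynomial time a market $M$ with $d+1$ sellers and buyer network $G$ such that:*

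1. *if Challenger wins, then $M\models\rho_{k,r}$;*
2. *otherwise, the rivals can keep $U(s_1)=1$ for $k$ rounds.*

*Proof.* Take a spanning forest of the non-isolated vertices, colour it properly with two colours, and let $L$ be a largest colour class. Then $|L|\geqslant|X|$, and every vertex of $L$ has a neighbour outside $L$. Label the vertices of $L$ with price vectors so that every vector is used.

Every seller has audience $L$. Valuations are 0 on $L$ and $r$ elsewhere. Seller $s_1$ has budget 1, and all her incentives are 1. Seller $s_{j+1}$ has budget $2C_j$. His incentive at a buyer labelled $x$ is $2x_j$ if $x_j$ is finite. All remaining incentives equal the unaffordable amount $\Omega=2\max_j C_j+2$.

Until an offer of $s_1$ is accepted, her audience is $L$ and her utility is 1. Once one is accepted, her budget is 0 and her audience contains a buyer outside $L$. From then on she can only skip, and her utility is $r$.

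Suppose that Challenger wins. Seller $s_1$ simulates the winning strategy, approaching a buyer labelled $x$ whenever it names $x$. If that buyer accepts the offer of $s_{j+1}$, she records a payment by rival $j$. The actual budget of $s_{j+1}$ is always at most twice the simulated one, so the recorded payment is legal. Hence she cannot be outbid in all $k$ rounds.

Suppose that the rivals win. They treat an offer of $s_1$ to a buyer labelled $x$ as the move $x$. The rival selected by their strategy approaches the same buyer, and the others skip. He outbids her because $2x_j>1$. When she skips, they all skip. No offer of hers is accepted. ∎

### Three Rivals Suffice

We reduce from *subset-sum games*. Such a game consists of pairs of natural numbers $\{u_1,v_1\},\dots,\{u_\ell,v_\ell\}$ and a target $T$, all in binary. The pairs belong alternately to a universal and an existential player. In the given order, the owner of each pair chooses one of its elements. The existential player wins iff the chosen numbers sum to $T$. Deciding the winner is PSPACE-complete (Fearnley and Jurdziński 2015, Lemma 2 of the arXiv version, building on Travers 2006).

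We need a variant with decreasing numbers. A *packing game* has items of positive integer sizes $a_1>a_2>\dots>a_K$, and two bins with capacities $W_1,W_2\in\mathbb N$ such that $W_1+W_2=\sum_i a_i$. Each item belongs to Packer or to Spoiler. In the order $1,\dots,K$, the owner of each item puts it into a bin. Packer wins iff neither capacity is exceeded, that is, iff bin 1 ends with load exactly $W_1$.

**Lemma 2.** *Deciding the winner of a packing game is PSPACE-hard.*

*Proof.* Take a subset-sum game. Delete the pairs with $u_i=v_i$ and adjust $T$, keeping the owners of the other pairs. Apart from trivial instances, we may then assume that $\ell\geqslant1$, that $u_i>v_i$ for all $i$, and that $0\leqslant T\leqslant\sum_i u_i$. Put $H=2+\sum_i(u_i+v_i)$ and
$$a_{2i-1}=H^{\ell+1-i}+u_i,\qquad a_{2i}=H^{\ell+1-i}+v_i,\qquad W_1=T+\sum_{i=1}^{\ell}H^{\ell+1-i}.$$
The sizes strictly decrease, and $W_2=\sum_i a_i-W_1\geqslant0$. Item $2i-1$ belongs to Spoiler if pair $i$ belongs to the universal player. All other items belong to Packer.

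Sums of items involve no carries in base $H$. So bin 1 has load $W_1$ iff it contains exactly one item from each pair and the corresponding numbers $u_i$ or $v_i$ sum to $T$. Packer must therefore put item $2i$ opposite item $2i-1$. What remains is the subset-sum game. ∎

**Theorem 1.** *Deciding the winner of an outbidding game with three rivals is PSPACE-complete.*

*Proof.* Membership follows by depth-first search. For hardness, take a packing game and put
$$h=2K+2,\qquad k=2h,\qquad A=a_1+1,\qquad D=hA.$$
Note that $W_1,W_2<D$. Rivals 1 and 2 represent the bins, and rival 3 is the clock. Their budgets are
$$C_1=hD+W_1,\qquad C_2=hD+W_2,\qquad C_3=k.$$
The price vectors are:

- the *filler* $(D,D,\infty)$;
- the *tick* $(\infty,\infty,1)$;
- for each item $i$ of Packer, the vector $(D+a_i,\;D+a_i,\;i+1)$;
- for each item $i$ of Spoiler, the vectors $(D+a_i,\;D+a_i+1,\;i+1)$ and $(D+a_i+1,\;D+a_i,\;i+1)$.

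We call the extra unit in the last two vectors a *surcharge*. The construction takes polynomial time.

At any point of a play, let $p_j$ be the number of payments made by rival $j$. For $j\in\{1,2\}$, write his total spending as $p_jD+e_j$, and call $e_j$ his *excess*. Two facts hold for these two rivals.

**(a)** If $p_j\leqslant h-2$, then rival $j$ can afford any of his finite prices. Indeed, $(h-1)(D+A)\leqslant hD$.

**(b)** If $p_j\leqslant h-1$ and $e_j\leqslant W_j$, then rival $j$ can afford the filler.

*If Spoiler wins, then Challenger wins.* In round $i\leqslant K$, Challenger names a vector for item $i$, and reads a payment by rival $j\in\{1,2\}$ as putting the item into bin $j$. For an item of Spoiler, she names the vector with no surcharge at the bin prescribed by Spoiler's strategy. Once a surcharge has been paid, she chooses arbitrarily between the vectors for each later item.

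Suppose that rival 3 pays in one of these rounds, for the first time in round $i$. He is left with $k-i-1$, and $k-i$ rounds remain. Challenger then wins by naming the tick in all of them.

Otherwise, after round $K$ we have $e_j>W_j$ for some $j\in\{1,2\}$. If a surcharge was paid, this is because $e_1+e_2>W_1+W_2$. If none was paid, it is because the payments form a play consistent with Spoiler's strategy. Challenger now names only the filler. Over the whole play, rival $j$ can make at most $h-1$ payments. The other bin can make at most $h$, since $W_1,W_2<D$, and rival 3 makes none. This is fewer than $k$ payments.

*If Packer wins, then the rivals win.* Challenger may now name any vectors in any order. In round $t$, the rivals use the first of the following rules that applies.

1. If rival 3 can pay without his total spending exceeding $t$, he pays.
2. If $t\leqslant K$ and rival 3 has never paid, they put item $t$ into a bin in a simulated packing game, as described below. The corresponding rival pays.
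3. Rival 1 pays if he can. Otherwise rival 2 pays.

Rival 3 has spent at most $t-1$ before round $t$. Hence the tick is always handled by Rule 1.

Rule 2 governs an initial segment of the rounds. In such a round $t$, the vector $x$ is the filler or belongs to an item $i\geqslant t$, since Rule 1 would apply to an earlier item. If $x$ is the filler or $i>t$, then $x_1,x_2\leqslant D+a_t$, because the sizes are strictly decreasing integers. If $i=t$, then both prices equal $D+a_t$ for an item of Packer, and one of them does for an item of Spoiler.

The rivals place an item $t$ of Packer according to Packer's winning strategy. They place an item $t$ of Spoiler into any bin $j$ with $x_j\leqslant D+a_t$. In both cases the payment is affordable by (a), and it adds at most $a_t$ to the payer's excess. The simulated loads never exceed the capacities. Therefore $e_1\leqslant W_1$ and $e_2\leqslant W_2$ when the initial segment ends.

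It remains to show that Rule 3 never fails. Suppose that it fails in round $t$, and consider the values $p_j,e_j$ just before that round. By (a), $p_1,p_2\geqslant h-1$. Since
$$p_1+p_2+p_3=t-1\leqslant 2h-1,$$
we get $p_3\leqslant1$ and $t\geqslant h$.

Rival 3 has thus spent at most $K+1$. So in rounds $h=2K+2,\dots,t$, Rule 1 applies to every vector except the filler. In particular, the vector of round $t$ is the filler. Before round $h$, Rule 3 always selects rival 1, by (a). Consequently, rival 2 has paid only fillers under Rule 3, and still has $e_2\leqslant W_2$. As he cannot pay now, (b) gives $p_2\geqslant h$.

It follows that $p_1=h-1$ and $p_3=0$. Then Rule 2 governed rounds $1,\dots,K$. All later vectors were fillers, because rival 3 would have paid any other vector from round $K+1$ on. So $e_1\leqslant W_1$, and by (b) rival 1 can pay in round $t$. This is a contradiction. ∎

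### A Dichotomy

A class of graphs is *hereditary* if it is closed under isomorphism and under deleting vertices. Examples are forests, planar graphs and graphs with components of bounded size. When we restrict the problem to a class, the input is promised to have its buyer network in that class.

**Theorem 2.** *Fix a number $n$ of sellers and a hereditary class $\mathcal G$ of buyer networks.*

1. *If the graphs in $\mathcal G$ have boundedly many edges, then the revenue guarantee problem on $\mathcal G$ is in P.*
2. *Otherwise, if $n\geqslant4$, it is PSPACE-complete.*

*For $n\geqslant 4$, it is PSPACE-complete already on stars in which only the centre has a non-zero valuation.*

*Proof.* We start with the second item. If the degrees in $\mathcal G$ are unbounded, then Ramsey's theorem, applied to neighbourhoods, shows that $\mathcal G$ contains arbitrarily large stars or arbitrarily large cliques. If all degrees are at most $\Delta$, repeatedly select an edge and delete its endpoints together with their neighbours. Each step destroys at most $2\Delta^2$ edges, so we obtain arbitrarily large induced matchings.

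By heredity, $\mathcal G$ therefore contains all stars, all cliques or all perfect matchings. Apply Lemma 1 to the games of Theorem 1, taking for $G$ the member of that family with $2|X|$ vertices. If $n>4$, add sellers with empty audiences, who can only skip. For a star, the set $L$ in Lemma 1 is the set of leaves, which gives the last claim.

For the first item, write $M\preceq M'$ if the two markets differ only in budgets, with $s_1$ at least as rich and every rival at most as rich in $M'$. Then $M\models\rho_{k,r}$ implies $M'\models\rho_{k,r}$, by induction on $k$. Indeed, her move remains available in $M'$, every reply available in $M'$ is available in $M$, and the same offers are accepted.

An offer to an isolated buyer enlarges no audience. Banning all such offers does not change the answer, again by induction on $k$:

- If $s_1$ wins by such an offer, then against each permitted reply a skip leads to a market that is at least as large in $\preceq$.
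- If her move is permitted, then a reply containing banned offers leads to a market that is at least as large in $\preceq$ as the one obtained by replacing them with skips.

With at most $E$ edges, offers now go to at most $2E$ buyers. A reachable market is determined by how often each of these buyers has accepted an offer from each seller. There are at most $(k+1)^{2En}$ possibilities, so backward induction takes polynomial time. ∎

Heredity serves only to find suitable graphs. By Lemma 1, hardness also holds on paths, grids, binary trees, and any other family in which a graph with at least $t$ non-isolated vertices can be built in time polynomial in $t$. In the star instances with four sellers, the whole social network, sellers included, is a complete bipartite graph with five agents on one side.

Lemma 1 also rules out approximation. The best guaranteed utility is either 1 or $r$, and $r$ can have polynomially many bits. So, in the hard cases of Theorem 2, approximating it within a factor $2^{m}$ is PSPACE-hard.

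## Markets With Few Amounts

The reduction of Theorem 1 uses many large incentives. We now ask what happens when they are not available. Let $q$ be the number of distinct values among all incentives and valuations of a market. Let $c$ be the number of buyers in a largest connected component of its buyer network.

If the network is unrestricted, one rival with a flat rate is enough. The same construction bounds the running time from below under the Strong Exponential Time Hypothesis (SETH). This hypothesis states that for every $\delta>0$ there is a clause width for which satisfiability of CNF formulas with $p$ variables cannot be decided in time $O(2^{(1-\delta)p})$ (Impagliazzo and Paturi 2001).

**Theorem 3.** *The revenue guarantee problem is PSPACE-complete for two sellers, even if $I(b,s_1)=1$ and $I(b,s_2)=2$ for every buyer $b$, and only one buyer has a non-zero valuation. Assuming SETH, for no fixed $k\geqslant5$ and $\varepsilon>0$ can these instances be decided in time $O(m^{k-2-\varepsilon})$.*

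For two sellers, direct evaluation of $\rho_{k,r}$, as in the algorithm of GMP, inspects at most $(m+1)^{2k}$ plays. Under SETH, its exponent is thus optimal up to a factor that tends to 2 as $k$ grows.

If the network is restricted, additional rivals can take the place of large numbers.

**Theorem 4.** *Let $\mathcal G$ be a hereditary class with unboundedly many edges. If the number of sellers is part of the input, then the revenue guarantee problem on $\mathcal G$ is PSPACE-complete, even with $q\leqslant5$ and all numbers in unary.*

Both proofs are in the Technical Appendix. Restricting the sellers, the components and the amounts together does make the problem tractable.

**Theorem 5.** *For fixed bounds on $n$, $c$ and $q$, the revenue guarantee problem is in P.*

*Proof.* Label each buyer with her valuation, her $n$ incentives, and the set of sellers whose audiences contain her. The *type* of a component is its isomorphism type as a labelled graph. Over all markets reachable from the input, the number of types is at most a constant $\kappa$ that depends only on $n$, $c$ and $q$.

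The *summary* of a market lists the sellers' budgets and the number of components of each type. Two markets with the same summary are related by a bijection of buyers that preserves friendships, valuations, incentives and audiences. The available moves, their effects and $U(s_1)$ depend only on these data and the sellers' budgets. So the two markets satisfy the same formulas $\rho_{k,r}$.

Within $k$ rounds, each seller's budget takes at most $(k+1)^q$ values. Hence at most $(m+1)^\kappa(k+1)^{qn}$ summaries are reachable. Evaluate the formula recursively, storing the result for each summary and each number of remaining rounds. Each stored result requires examining at most $(m+1)^n$ joint moves. ∎

Since matchings have $c=2$, Theorems 2–4 show that none of the three bounds can be dropped, unless P = PSPACE.

**Corollary 1.** *The revenue guarantee problem is PSPACE-complete under each of the following restrictions: $n=4$ and $c\leqslant2$; $n=2$ and $q\leqslant4$; $c\leqslant2$ and $q\leqslant5$.*

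## Related Work

**Verification of auctions.** The closest work is that of GMP, from whom we take the model, the auction and the logic. Their PSPACE-hardness proof already works with one seller and a matching as the buyer network, but it needs unrestricted formulas. Proposition 1 shows that such instances are easy for revenue goals, so our hardness has a different source. Mittelmann et al. (2025) verify and synthesise mechanisms using variants of Strategy Logic. The mechanism design literature on diffusion, surveyed by Guo and Hao (2021), concentrates on the incentives of buyers.

**Games and online allocation.** The outbidding game can be read as online load balancing on unrelated machines (Aspnes et al. 1997), with known job types and a known number of jobs. In those terms, Theorem 1 says that deciding whether an online scheduler can always respect given capacities is PSPACE-complete for three machines. Koutecký and Zink (2020) study the complexity of offline scheduling with few job types. Böhm et al. (2017) obtain lower bounds for online bin stretching by computer search. We know of no earlier proof of Theorem 1.

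Several ingredients of our proofs are borrowed. Lemma 2 applies the usual digit encoding to the games of Fearnley and Jurdziński (2015). Theorem 3 simulates quantifiers by forcing moves, in the tradition of Schaefer (1978), and its game resembles the surveillance game of Fomin et al. (2014). Its SETH bound uses the splitting of variables into blocks from Pătraşcu and Williams (2010). The game in Theorem 4 resembles the search for a shallow resolution refutation, which Chan (2013) proved PSPACE-complete.

## Conclusion

The PSPACE bound for $\mathcal{SL}^n$ is already attained by asking whether one seller can secure a given utility in a first-price auction. With a fixed number of at least four sellers and binary amounts, the only hereditary restriction on the buyer network that helps is a bound on its number of edges, unless P = PSPACE. The problem also becomes tractable when the sellers, the components and the distinct amounts are all bounded.

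Our dichotomy does not cover two or three sellers. Theorem 3 shows that these cases are hard on general networks, but we have not classified their restrictions. The first question to settle is the complexity of the outbidding game with two rivals. With one rival, Challenger simply repeats the highest price. It would also be interesting to replace the adversarial rivals of $\mathcal{SL}^n$ with rivals who maximise their own utilities.

## Technical Appendix

Both reductions start from a QBF whose matrix is a disjunction of terms with at most three literals each. Deciding the truth of such formulas is PSPACE-complete, by Stockmeyer and Meyer (1973) and closure under complement. A true QBF has a *verifying strategy* for the existential variables, and a false one has a *falsifying strategy* for the universal variables.

**Theorem 3.** *The revenue guarantee problem is PSPACE-complete for two sellers, even if $I(b,s_1)=1$ and $I(b,s_2)=2$ for every buyer $b$, and only one buyer has a non-zero valuation. Assuming SETH, for no fixed $k\geqslant5$ and $\varepsilon>0$ can these instances be decided in time $O(m^{k-2-\varepsilon})$.*

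*Proof.* To obtain both claims, we allow quantifiers over blocks of variables and terms of any width. Let $\Psi=Q_1Y_1\dots Q_\ell Y_\ell\,\psi$, with $\psi$ in disjunctive normal form. Append an empty existential block $Y_{\ell+1}$, which has exactly one assignment. The buyers and their friendships are as follows.

- For each $i\leqslant\ell+1$ and each assignment $o$ to $Y_i$, there is a *guard* $w_{i,o}$.
- If $Q_i=\exists$, then layer $i$ has one *step* for each assignment $o$ to $Y_i$. This step has its own *gate*, which is a friend of the step and of $w_{i,o}$.
- If $Q_i=\forall$, then layer $i$ has a single step. Its gate is a friend of the step and of all the guards $w_{i,o}$.
- Every step in layer $i\leqslant \ell$ is a friend of every step in layer $i+1$.
- Each term of $\psi$ has a gate. It is a friend of the step in layer $\ell+1$, and of each guard $w_{i,o}$ such that $o$ falsifies a literal of the term.
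- One further buyer $z$ is a friend of all gates.

The audience of $s_1$ is the set of steps in layer 1, and the audience of $s_2$ is the set of guards. Put $k=\ell+2$, $Bdg(s_1)=k$, $Bdg(s_2)=2k$ and $r=V(z)=k+1$. All other valuations are 0.

Neither seller can run out of money, and $U(s_1)\geqslant r$ iff $z\in F(s_1)$. So $s_1$ achieves her goal iff some gate accepts her offer. The rival can outbid her at exactly those buyers who are in his audience.

*Suppose that $\Psi$ is true.* Seller $s_1$ maintains the following invariant until she can win directly. After round $i$, she has paid one step in each of the layers $1,\dots,i$. The rival has paid one guard for each of the blocks $1,\dots,i$ and nobody else, and the assignments of these guards follow the verifying strategy. In particular, his audience contains only guards and gates.

In round $i+1\leqslant\ell+1$, she pays a step of layer $i+1$, chosen by the verifying strategy if the block is existential. The rival cannot outbid her there. The gate of this step joins her audience and is not yet in his. He can add it in this round only by paying a guard who is its friend. If he does so, the invariant is preserved. If he does not, she pays the gate unopposed in round $i+2\leqslant k$.

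If the invariant holds after round $\ell+1$, the paid guards describe an assignment that satisfies some term. The gate of that term is in her audience but not in his, and she pays it in round $k$.

*Suppose that $\Psi$ is false.* The rival skips when $s_1$ skips, and outbids her when she approaches a gate. When she pays a step, he pays a guard who is a friend of its gate. On her first payment in layer $i$, he records the assignment of that guard as the value of $Y_i$. If the block is universal, he chooses this guard by the falsifying strategy. This is well defined, since she first enters the layers in increasing order.

We claim that after each round her audience contains only steps and gates, and that all these gates are also in his audience. The gate of a step joins her audience only in a round in which he secures it too. The gates of terms join her audience only when she pays the step of layer $\ell+1$. By then, the recorded assignment falsifies every term, so all these gates are already in his audience. The claim follows by induction, and no gate ever accepts her offer.

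With blocks of one variable, the construction is polynomial, which proves PSPACE-hardness.

For the second claim, take a CNF formula of bounded width with $p$ variables. Let $\psi$ be its negation, and split the variables evenly into $\ell=k-2$ universal blocks. Then $\rho_{k,r}$ holds iff the CNF formula is unsatisfiable. The market has $m=O(2^{p/\ell})$ buyers and can be built in time $m^2p^{O(1)}$. As $\ell\geqslant3$, an $O(m^{\ell-\varepsilon})$ algorithm would decide satisfiability in time $O(2^{(1-\delta)p})$, for some $\delta>0$ independent of the width. ∎

**Theorem 4.** *Let $\mathcal G$ be a hereditary class with unboundedly many edges. If the number of sellers is part of the input, then the revenue guarantee problem on $\mathcal G$ is PSPACE-complete, even with $q\leqslant5$ and all numbers in unary.*

*Proof.* Let $\Psi=Q_1y_1\dots Q_\ell y_\ell\,\psi$ with $\ell\geqslant1$, and put $k=\ell+1$. We build an outbidding game with $k$ rounds. Each literal has a *team* of $k$ rivals, each with budget $k$. The members of the teams of $y_i$ and $\neg y_i$ have *level* $i$. The price vectors are listed below, and all unspecified prices are $\infty$.

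- A *vector of level $i$* has price 1 for one rival of level $i-1$, or for nobody if $i=1$. If $Q_i=\exists$, it has price $k$ for all members of one of the two teams of level $i$. If $Q_i=\forall$, it has price $k$ for all members of both.
- A *final vector* for a term has price 1 for one rival of level $\ell$, and for one member of the team of each literal of the term. These rivals need not be distinct.

We include all such vectors. There are polynomially many, since terms have at most three literals. Call a rival *ruined* once he has paid the price $k$.

*Suppose that $\Psi$ is true.* In round $i\leqslant\ell$, Challenger names a vector of level $i$. If $i>1$, its price 1 falls on the rival ruined in the previous round. If $Q_i=\exists$, she selects the team by the verifying strategy. A rival of level $i$ must pay and is ruined, and we regard the literal of his team as true. The resulting assignment satisfies some term. In round $k$, she names a final vector for that term whose finite prices all fall on ruined rivals, and wins.

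*Suppose that $\Psi$ is false.* Fewer than $k$ payments precede any round. So every rival who is not ruined can pay 1, and every team has a member with his full budget.

The rivals play as follows. If the vector has price 1 for a rival who is not ruined, that rival pays. Otherwise, if the vector has level $i$, a rival with price $k$ and a full budget pays. When $Q_i=\forall$ and the ruined rivals are exactly one from each of the levels $1,\dots,i-1$, they choose his team by the falsifying strategy. In other cases they choose arbitrarily.

This strategy can fail only at a final vector whose finite prices all fall on ruined rivals. One of those rivals has level $\ell$. A rival of level $i>1$ is ruined only after a rival of level $i-1$, and at most $\ell$ rounds have passed. Hence, for every $i\leqslant\ell$, round $i$ ruined a rival of level $i$, and nobody else is ruined. Their literals form an assignment that follows the falsifying strategy. But this assignment contains every literal of the term, which is a contradiction.

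Finally, apply Lemma 1 with $r=2$ to a star, clique or matching in $\mathcal G$, as in the proof of Theorem 2. All incentives and valuations lie in $\{0,1,2,2k,2k+2\}$, and all budgets are at most $2k$. ∎
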